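\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}

\title{Equalized Claims and Joint CDFs of Order Statistics:\\ A Proof of the De Vylder--Goovaerts Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability that an insurer survives a fixed period is a sum of joint CDF values of order statistics. De Vylder and Goovaerts conjectured in 2000 that it cannot decrease when every claim of the period is replaced by the average claim. We prove this for any number of claims, and show more generally that the survival probability is Schur-concave in the list of claim amounts. We extend the result to nonlinear premiums and nonuniform arrivals under a concavity condition, and we determine when the inequality is strict in the original model.
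\end{abstract}

\section{Introduction}

When individual losses are awkward to model, it is tempting to keep only their number and their total, and to treat them as equal. This does not affect an insurer's balance at the end of the year. It does affect the chance that the balance becomes negative during the year, and anyone who makes the simplification would like to know the direction of the error.

One expects equal claims to be safer, and this is the De Vylder--Goovaerts conjecture. However, the usual reason that averaging helps is convexity, and the indicator of ruin is not a convex function of the claims. For particular arrival times, averaging can cause a ruin that would not otherwise have happened. A proof must therefore use the distribution of those times. Since they are order statistics, we approach the problem through their joint CDF, and through the way it responds when one threshold is moved.

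\section{Definition}

For a list $0\le r_1\le\dots\le r_n$, let
\begin{equation}
V([r_1,\dots,r_n])=\int_0^{r_1}\int_{s_1}^{r_2}\cdots\int_{s_{n-1}}^{r_n}ds_n\cdots ds_1,\qquad V([\,])=1. \label{eq:V}
\end{equation}
When $r_n\le1$, the joint CDF of $n$ uniform order statistics at this list is $n!\,V$.

Fix a horizon $t>0$, an initial capital $u\ge0$, and a continuous nondecreasing premium income $p(s)$ with $p(0)=0$. Claims of sizes $x=[x_1,\dots,x_n]$, with $x_j\ge0$, arrive at independent, identically distributed times $T_1,\dots,T_n\in[0,t]$. The \textbf{ruin probability} is
\begin{equation}
\psi(x)=P\Big(\sum_{j:\,T_j\le s}x_j>u+p(s)\text{ for some }s\le t\Big).
\end{equation}
The model is \textbf{homogeneous} if the $T_j$ are uniform and $p(s)=cs$ with $c>0$. We write $S=\sum_jx_j$ and $x_A=\sum_{j\in A}x_j$, and we call $\bar x=[S/n,\dots,S/n]$ the \textbf{equalized} list.

It is convenient to read the period backwards. Let $U_j=p(t)-p(T_j)$ be the premium still to be collected when claim $j$ arrives, and let $F$ be its CDF. We assume throughout that $F$ is continuous, so that the $U_j$ are almost surely positive and distinct. Let $y=u+p(t)-S$ be the final balance. The balance just after claim $j$ is $y-U_j+\sum_{i:\,U_i<U_j}x_i$. For $n\ge1$ it follows that $\psi(x)=1$ if $y\le0$, and that otherwise $\psi(x)=1-Q(y;x)$, where
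\begin{equation}
Q(y;x)=P\Big(U_j\le y+\sum_{i:\,U_i<U_j}x_i\ \text{ for all }j\Big). \label{eq:Q}
\end{equation}
Splitting this event according to the order $\sigma$ of the $U_j$ gives
\begin{equation}
Q(y;x)=\sum_{\sigma}V\big([F(y),F(y+x_{\sigma(1)}),\dots,F(y+x_{\sigma(1)}+\dots+x_{\sigma(n-1)})]\big). \label{eq:QV}
\end{equation}

Finally, $x'$ is \textbf{majorized} by $x$, written $x'\prec x$, if the two lists have the same length and total and, for each $k$, the $k$ largest entries of $x'$ sum to no more than those of $x$. In particular $\bar x\prec x$. A \textbf{transfer} replaces two entries $x_i\le x_j$ by $x_i+h$ and $x_j-h$, where $0\le h\le x_j-x_i$. If $x'\prec x$, then $x'$ can be reached from $x$ by finitely many transfers \cite[Lemma 2.B.1]{moa}.

\section{Previous Comparisons}

De Vylder and Goovaerts \cite{dvg} consider a random number $N$ of claims in $[0,t]$ and a constant premium rate. Given $N$, the arrival times are uniform order statistics, as they are for Poisson and mixed Poisson processes. The claim sizes $X_1,X_2,\dots$ are i.i.d.\ and independent of the arrivals. Let $\Psi(u,t)$ be the ruin probability, and let $\bar\Psi(u,t)$ be the ruin probability after every claim is replaced by $(X_1+\dots+X_N)/N$. Since the sizes are exchangeable, they may be attached to the unordered arrival times without changing the model. With $X=[X_1,\dots,X_N]$, the conjecture therefore reads
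\begin{equation}
\bar\Psi(u,t)=\E\,\psi(\bar X)\ \le\ \E\,\psi(X)=\Psi(u,t)\qquad\text{for all }u\ge0. \label{eq:conj}
\end{equation}

The two sides agree at $u=0$ by the ballot theorem \cite{takacs}, and the case of two claims is elementary. One previous approach \cite{robert} proved a weaker inequality, in which both sides are integrated over the initial capital. A second \cite{kim} gave sufficient conditions for the conjecture and used them to settle the case of three claims. We know of no earlier proof for more claims.

A third paper \cite{loisel} proved a discrete-time analogue and, as we recall it, also reported counterexamples to the original conjecture. Our account of these papers is from memory, and we have not been able to examine those examples. The results below rule out any counterexample to \eqref{eq:conj}. In view of this conflict we give two separate proofs for the homogeneous model, in Sections 6 and 7.

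\section{Proposed Comparison}

We compare fixed lists of claims, and we allow any amount of equalization.

\begin{theorem}\label{thm:main}
If $F$ is concave on $[0,\infty)$, then for every $n$ and every $y>0$,
\begin{equation}
x'\prec x\quad\Longrightarrow\quad Q(y;x')\ge Q(y;x). \label{eq:main}
\end{equation}
Conversely, if $F>0$ on $(0,\infty)$ and \eqref{eq:main} holds for $n=2$ and every $y>0$, then $F$ is concave on $[0,\infty)$.
\end{theorem}

The proof is in Section 6. In the homogeneous model $F(s)=\min(s/(ct),1)$, which is concave. More generally, suppose that the arrival times have density $g$ and that $p$ has a positive continuous derivative. The density of $U_j$ at $p(t)-p(s)$ is then $g(s)/p'(s)$. So $F$ is concave whenever the claim frequency per unit of premium is nondecreasing in time.

\begin{theorem}\label{thm:dvg}
The De Vylder--Goovaerts inequality \eqref{eq:conj} is true. It remains true whenever $F$ is concave and, given $N$, the claim sizes are exchangeable and independent of the arrival times.
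\end{theorem}
\begin{proof}
Condition on $N$ and $X$. The lists $X$ and $\bar X$ have the same final balance $y$. If $N=0$ or $y\le0$, their ruin probabilities agree. Otherwise $\bar X\prec X$ and Theorem \ref{thm:main} give $\psi(\bar X)\le\psi(X)$. Now take expectations.
\end{proof}

Some condition on $F$ is needed here as well. Take $p(t)=1$, $u=0$, and $F(s)=s^2$ on $[0,1]$. By \eqref{eq:QV}, the claims $[1/8,3/8]$ are survived with probability $29/128$, and the claims $[1/4,1/4]$ only with probability $28/128$.

Theorem \ref{thm:main} also applies to weighted samples. For nonnegative weights $w_1,\dots,w_n$ with sum $1$ and independent uniform $T_j\in[0,1]$, let $D_w=\sup_{0\le s\le1}\big(\sum_jw_j1\{T_j\le s\}-s\big)$. For $k$ equal weights this is the one-sided Kolmogorov--Smirnov statistic $D_k^+$.

\begin{theorem}
If $k$ is a positive integer and every $w_j\le1/k$, then for all $u\ge0$,
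\begin{equation}
P(D_n^+>u)\le P(D_w>u)\le P(D_k^+>u).
\end{equation}
\end{theorem}
\begin{proof}
In the homogeneous model with $c=t=1$ we have $P(D_w>u)=\psi(w)$. Moreover $\bar w\prec w\prec[1/k,\dots,1/k,0,\dots,0]$.
\end{proof}

\section{Previous Methods of Computation}

Exact expressions for survival probabilities are well known. They can be obtained from the ballot theorem \cite{takacs} or written with Appell polynomials \cite{lp}. To compare two of them, we need a recursion whose terms have a known sign.

A related identity appears in Thiagarajan's work on combining ranked lists \cite{thiagarajan}. There the integrals in \eqref{eq:V} are reordered and the last threshold is treated as a variable, which gives
\begin{equation}
\frac{\partial}{\partial r}V([r_1,\dots,r_{k-1},r])=V([r_1,\dots,r_{k-1}])\qquad\text{for }r>r_{k-1}. \label{eq:affine}
\end{equation}
Two features of this identity have analogues below. First, $V$ is affine in its last threshold, so that threshold can be averaged when it is random. Second, differentiating in a free threshold deletes an entry of the list, and so produces a recursion on shorter lists. We do not use the three-term recursion of \cite{thiagarajan}. Its derivation applies \eqref{eq:affine} below $r_{k-1}$, and for the list $[1,1,1]$ it returns $0$ in place of $1/6$.

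Our random thresholds will be those of Sellke's construction of an epidemic \cite{sellke}. For such threshold processes, Mossel and Roch \cite{mr} proved that concave responses lead to diminishing returns in expectation. Theorem \ref{thm:mono} below is a statement of that kind. It differs in that the expectation is restricted to the event that every threshold is eventually reached, and its proof does not use their coupling.

\section{Improved Method of Computation}

We single out two claims and absorb all the others into the thresholds. For a set $I$ of claims and $z>0$, let
\begin{equation}
\tau_I(z)=\min\Big\{s\ge0:\ s-\sum_{j\in I}x_j1\{U_j\le s\}\ge z\Big\},
\end{equation}
and let $C_I(z)$ be the event that $U_j\le\tau_I(z)$ for all $j\in I$.

To describe these explicitly, sort the claims of $I$ so that $U_{(1)}<U_{(2)}<\cdots$, with corresponding sizes $x_{(1)},x_{(2)},\dots$. Let $k(z)$ be the largest $k\le|I|$ such that $U_{(i)}\le z+x_{(1)}+\dots+x_{(i-1)}$ for all $i\le k$. Then
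\begin{equation}
\tau_I(z)=z+x_{(1)}+\dots+x_{(k(z))},\qquad C_I(z)=\{k(z)=|I|\}. \label{eq:tau}
\end{equation}
Thus $Q(y;x)=P(C_{\{1,\dots,n\}}(y))$. We also see that $\tau_I$ is strictly increasing and right-continuous, with slope $1$ between finitely many jumps. If it jumps at $z$, then $\tau_I(z-)=U_{(k(z-)+1)}$.

Now let $j\in I$ and $J=I\setminus\{j\}$. Including claim $j$ lowers the function in the definition of $\tau_J$ by $x_j$ from the point $U_j$ onward. Hence
\begin{equation}
\tau_I(z)=\begin{cases}\tau_J(z)&\text{if }U_j>\tau_J(z),\\ \tau_J(z+x_j)&\text{if }U_j\le\tau_J(z),\end{cases} \label{eq:insert}
\end{equation}
and consequently
\begin{equation}
C_I(z)=\{U_j\le\tau_J(z)\}\cap C_J(z+x_j). \label{eq:insertC}
\end{equation}

For the next two theorems, assume that $F$ is concave. Let $f$ be its right derivative on $(0,\infty)$, which is finite, nonnegative and nonincreasing. We write $\E[Y;C]$ for $\E[Y1_C]$, and abbreviate
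\[
\Delta_I(a,b)=F(\tau_I(b))-F(\tau_I(a)).
\]
The following recursion moves the free threshold and deletes one claim at a time.

\begin{theorem}\label{thm:rec}
Let $0<a\le b\le M$. Fix $z_1,\dots,z_q\in(0,a]$ and a measurable function $\omega\ge0$, and for each set $I$ put $W_I=\omega(\tau_I(z_1),\dots,\tau_I(z_q))$. Then, writing $J=I\setminus\{j\}$ in the $j$th summand,
\begin{equation}\label{eq:rec}
\begin{split}
\E[W_I\Delta_I(a,b);C_I(M)]={}&\int_a^b\E[W_If(\tau_I(z));C_I(M)]\,dz\\
&+\sum_{j\in I}\int_a^b\E[W_Jf(\tau_J(z))\Delta_J(z,z+x_j);C_J(M+x_j)]\,dz.
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
Since $\tau_I$ has slope $1$ between its jumps,
\begin{equation}
\Delta_I(a,b)=\int_a^bf(\tau_I(z))\,dz+\sum_{a<z\le b}\big(F(\tau_I(z))-F(\tau_I(z-))\big). \label{eq:jumps}
\end{equation}
The integral gives the first term of \eqref{eq:rec}, so it remains to account for the jumps.

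Suppose that $\tau_I$ jumps at $z$. Then $\tau_I(z-)=U_j$ for exactly one $j\in I$. For $z'<z$ we have $\tau_J(z')\le\tau_I(z')<U_j$, so $\tau_I(z')=\tau_J(z')$ by \eqref{eq:insert}. Hence $U_j=\tau_J(z-)$. The function $\tau_J$ cannot jump at $z$, since $U_j$ would then equal some other $U_i$. So $U_j=\tau_J(z)$, and $\tau_J$ is continuous at $z$.

Conversely, suppose that $U_j=\tau_J(z)$ at a continuity point $z\in(a,b]$ of $\tau_J$. By \eqref{eq:insert}, $\tau_I(z')$ equals $\tau_J(z')$ for $z'<z$ and $\tau_J(z'+x_j)$ for $z'\ge z$. The summand of \eqref{eq:jumps} at $z$ is therefore $\Delta_J(z,z+x_j)$. Since $z>a$, we have $W_I=W_J$. Since $z\le M$, \eqref{eq:insertC} shows that $C_I(M)$ occurs exactly when $C_J(M+x_j)$ does.

Now fix $j$, condition on $(U_i)_{i\in J}$, and integrate over $U_j$. The map $z\mapsto\tau_J(z)$ is injective and is a translation on each of finitely many intervals. The substitution $U_j=\tau_J(z)$ therefore turns the law of $U_j$ into $f(\tau_J(z))\,dz$, which gives the $j$th summand of \eqref{eq:rec}.
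\end{proof}

Each use of \eqref{eq:rec} adds a factor $f(\tau(\cdot))$, and these factors decrease as the threshold grows. We carry them along in an induction.

\begin{theorem}\label{thm:mono}
Fix $y>0$, $h\ge0$, $M$, and a possibly empty list $d_1,\dots,d_q\ge0$. Let $d=\max(0,d_1,\dots,d_q)$. Then
\begin{equation}
H(z)=\E\Big[F(\tau_I(y))\,\Delta_I(z,z+h)\prod_{i=1}^qf(\tau_I(z-d_i));\ C_I(M)\Big] \label{eq:H}
\end{equation}
is nonincreasing on $y+d\le z\le M-h$.
\end{theorem}
\begin{proof}
Each factor $f(\cdot)$ is at most $f(y)$, so $H$ is finite. We use induction on $|I|$, for all choices of the other data at once. Apply \eqref{eq:rec} with $a=z$ and $b=z+h$, and write the variable of integration as $z+v$. This gives
\begin{align*}
H(z)={}&\int_0^h\E\Big[F(\tau_I(y))f(\tau_I(z+v))\prod_{i=1}^qf(\tau_I(z-d_i));\ C_I(M)\Big]dv\\
&+\sum_{j\in I}\int_0^hH_{j,v}(z+v)\,dv.
\end{align*}
Here $H_{j,v}$ is the function \eqref{eq:H} with $I$, $h$, $M$ replaced by $I\setminus\{j\}$, $x_j$, $M+x_j$, and with the list $d_1+v,\dots,d_q+v,0$.

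The first integral is nonincreasing in $z$. Indeed, $f\circ\tau_I$ is nonnegative and nonincreasing for every outcome, and neither $F(\tau_I(y))$ nor $C_I(M)$ depends on $z$. This settles the case $I=\emptyset$. In general $y+d+v\le z+v\le M$, so $z+v$ stays in the range where $H_{j,v}$ is nonincreasing by the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $F$ is concave. Since $Q$ is symmetric in the claims, it suffices to consider a transfer between $x_1\le x_2$. Let $I=\{3,\dots,n\}$ and $M=y+x_1+x_2$. The transfer changes neither $\tau_I$ nor $M$.

If $U_1<U_2$, then \eqref{eq:insert} shows that $U_1\le\tau_{I\cup\{2\}}(y)$ is equivalent to $U_1\le\tau_I(y)$. Two applications of \eqref{eq:insertC} then show that survival is equivalent to
\[
U_1\le\tau_I(y),\qquad U_2\le\tau_I(y+x_1),\qquad\text{and}\qquad C_I(M).
\]
The case $U_2<U_1$ is symmetric. Integrating over $U_1$ and $U_2$ leaves two joint CDF values with random thresholds:
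\begin{equation}
Q(y;x)=\sum_{i=1}^2\E\big[V\big([F(\tau_I(y)),F(\tau_I(y+x_i))]\big);\ C_I(M)\big].
\end{equation}
As in \eqref{eq:affine}, $V([r_1,r_2])=r_1r_2-r_1^2/2$ is affine in $r_2$. Setting
\[
G(z)=\E[F(\tau_I(y))F(\tau_I(z));\ C_I(M)],
\]
we obtain
\begin{equation}
Q(y;x)=G(y+x_1)+G(y+x_2)-G(y). \label{eq:pair}
\end{equation}
Theorem \ref{thm:mono}, with the empty list, says that $G(z+h)-G(z)$ is nonincreasing on $[y,M-h]$. For $0\le h\le x_2-x_1$ it follows that
\[
G(y+x_1+h)-G(y+x_1)\ \ge\ G(y+x_2)-G(y+x_2-h).
\]
By \eqref{eq:pair}, the transfer does not decrease $Q$. This proves \eqref{eq:main}.

For the converse, \eqref{eq:QV} gives $Q(y;[x_1,x_2])=F(y)\big(F(y+x_1)+F(y+x_2)-F(y)\big)$. Comparing $[h,h]$ with $[0,2h]$ yields $2F(y+h)\ge F(y)+F(y+2h)$ for all $y,h>0$. A continuous function with this property is concave.
\end{proof}

\section{Explicit Computation in the Homogeneous Model}

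In the homogeneous model, differentiation can be carried out on a closed formula. This gives a second proof of \eqref{eq:conj}, independent of Theorems \ref{thm:rec} and \ref{thm:mono}, and it identifies the cases of equality. Choose the monetary unit so that $ct=1$, and assume $y>0$.

For a set $A$ of claims, let $P_A(y)$ be the sum of $V([y,y+x_{\sigma(1)},\dots,y+x_{\sigma(1)}+\dots+x_{\sigma(|A|-1)}])$ over all orderings $\sigma$ of $A$, with no truncation at $1$. Shifting every variable in \eqref{eq:V} by $y$ moves $y$ into the lower limit of the outermost integral. For nonempty $A$ this gives
\[
P_A'(y)=\sum_{j\in A}P_{A\setminus\{j\}}(y+x_j),\qquad P_A(0)=0,
\]
and so $P_A(y)=y(y+x_A)^{|A|-1}$ by induction from $P_\emptyset=1$.

By \eqref{eq:tau}, the set $\{j:U_j\le\tau_{\{1,\dots,n\}}(y)\}$ equals $A$ exactly when $C_A(y)$ occurs and $U_j>y+x_A$ for all $j\notin A$. Ruin means that this set is a proper subset. A proper subset $A$ can occur only if $y+x_A<1$, in which case $P(C_A(y))=P_A(y)$. We recover the classical ballot-type formula (compare \cite{takacs})
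\begin{equation}
\psi(x)=\sum_{A\subsetneq\{1,\dots,n\}}y\,(y+x_A)^{|A|-1}(1-y-x_A)_+^{\,n-|A|}. \label{eq:takacs}
\end{equation}
For example, with $u=0.4$ it gives $0.2296$ for the claims $[0.2,0.2,0.3,0.3]$ and $0.2198$ for their equalization.

For $z>0$ and $\ell\in\{0,1\}$, define
\begin{equation}
K_\ell^I(z)=\sum_{B\subseteq I}(z+x_B)^{|B|}(1-z-x_B)_+^{\,|I|-|B|+\ell},
\end{equation}
where $s_+^0$ means $1\{s>0\}$. In \eqref{eq:takacs}, a term whose set $A$ contains both or neither of claims $1$ and $2$ depends on their sizes only through $x_1+x_2$. With $I=\{3,\dots,n\}$, the remaining terms add up to
\begin{equation}
y\,K_1^I(y+x_1)+y\,K_1^I(y+x_2). \label{eq:K}
\end{equation}

\begin{theorem}\label{thm:K}
For every $I$, the function $K_0^I$ is nonincreasing and $K_1^I$ is convex on $(0,\infty)$. Suppose further that $x_j>0$ for all $j\in I$, and that $0<z<z'$ with $z<1$ and $z'>1-x_I$. Then $K_0^I(z)>K_0^I(z')$, and $K_1^I$ is not affine on $[z,z']$.
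\end{theorem}
\begin{proof}
Both functions are piecewise polynomial. The function $K_1^I$ is continuous, and $K_0^I$ is continuous except for a downward jump at $1-x_I$. Differentiate term by term, and write the resulting factors $|B|$ and $|I|-|B|$ as sums over $j\in B$ and $j\in I\setminus B$. Outside a finite set, and with $J=I\setminus\{j\}$, we get
\begin{align}
(K_0^I)'(\zeta)&=\sum_{j\in I}\big(K_0^J(\zeta+x_j)-K_0^J(\zeta)\big), \label{eq:K0}\\
(K_1^I)'(\zeta)&=\sum_{j\in I}\big(K_1^J(\zeta+x_j)-K_1^J(\zeta)\big)-K_0^I(\zeta). \label{eq:K1}
\end{align}

We use induction on $|I|$. All the assertions hold for $K_0^\emptyset(\zeta)=1\{\zeta<1\}$ and $K_1^\emptyset(\zeta)=(1-\zeta)_+$. For nonempty $I$, each summand of \eqref{eq:K0} is nonpositive, so $K_0^I$ is nonincreasing. Each summand of \eqref{eq:K1} is nondecreasing because $K_1^J$ is convex, so $K_1^I$ is convex.

Under the further assumptions, the induction hypothesis makes each summand of \eqref{eq:K0} negative for positive $\zeta\in(1-x_I,1)$. On this range $K_0^I$ is strictly decreasing, and so $K_1^I$ is strictly convex by \eqref{eq:K1}. The range meets $(z,z')$ in a nonempty open interval, which proves the last two assertions.
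\end{proof}

Since $K_1^I$ is convex, a transfer cannot increase \eqref{eq:K}. This completes the second proof of \eqref{eq:conj}. It also tells us exactly when equalization understates the risk.

\begin{theorem}
In the homogeneous model, suppose that the claims are positive and not all equal, and that $S<u+ct$. Then $\psi(\bar x)<\psi(x)$ if and only if
\begin{equation}
\min_jx_j<u<S-\min_jx_j. \label{eq:strict}
\end{equation}
\end{theorem}
\begin{proof}
Label the claims so that $x_1$ is the smallest and $x_2$ is the largest. Let $I=\{3,\dots,n\}$, and recall that $y=1+u-S>0$.

Condition \eqref{eq:strict} says that $y+x_2>1-x_I$ and $y+x_1<1$. When it holds, Theorem \ref{thm:K} shows that $K_1^I$ is convex and not affine on $[y+x_1,y+x_2]$. Averaging $x_1$ and $x_2$ then strictly decreases \eqref{eq:K}, and hence $\psi$. The resulting list still majorizes $\bar x$, so $\psi(\bar x)<\psi(x)$.

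If $u\le x_1$, then $y+S-x_1\le1$, so no threshold in \eqref{eq:QV} is truncated for either $x$ or $\bar x$. Both survival probabilities equal $y(y+S)^{n-1}$. If $u\ge S-x_1$, then $y+x_1\ge1$, so every threshold after the first equals $1$ for both lists. The two survival probabilities again agree.
\end{proof}

\end{document}
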